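# Active Detection with a Square-Root-Logarithmic Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

An active detector asks an expert to confirm or reject candidate objects, and should explain its evidence with few queries. Chen et al. (2014) showed that a greedy policy reaches expected coverage $Q-\beta$ within a factor $\ln(Q/\beta)+1$ of $\mathsf{OPT}_{wc}$, the optimal worst-case cost of reaching $Q$. For general submodular objectives, such a logarithm is unavoidable.

We show that the same policy does quadratically better on the detection objective under three conditions: each voting element casts equal votes, the discount factor is fixed in $(0,1)$, and the labels are independent with probabilities bounded away from 0 and 1. The policy then reaches coverage $Q-\beta$ after an expected $O(\mathsf{OPT}_{wc}\sqrt{\log(2Q/\beta)})$ queries. It reaches $Q$ itself after an expected $O(\mathsf{OPT}_{wc}^2)$ queries, whatever the weights. Both bounds are tight for this policy. If any one of the three conditions is dropped, the logarithm can return.

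## 1. Introduction

When automatic object detection is unreliable, an expert can check its proposals one at a time. Chen et al. (2014) model this as covering the edges of a graph of votes. A confirmed hypothesis removes the votes that it explains, and a rejected hypothesis multiplies similar votes by a discount factor $\gamma$. Their main guarantee (Corollary 3) is that, under a factorial prior, the greedy policy reaches expected coverage $Q-\beta$ at cost

$$\mathsf{OPT}_{wc}\,\big(\ln(Q/\beta)+1\big). \tag{1.1}$$

This logarithm comes from set cover. Detection, however, has a feature that set cover lacks: when $\gamma>0$, a negative label never removes a vote completely. Since $\mathsf{OPT}_{wc}$ must succeed under every labeling, it must also succeed when many positive labels are replaced by negative ones. We exploit this under three conditions:

1. The discount factor is a constant $\gamma\in(0,1)$.
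2. The labels are independent, and each is positive with probability in $[\alpha,1-\alpha]$ for a constant $\alpha>0$.
3. Each voting element casts equal votes. This includes binary votes. Section 3 describes a layered objective for unequal votes to which the results also apply.

Let $L=\lceil\log_2(2Q/\beta)\rceil$. Our contributions are the following.

- Under these conditions, greedy reaches coverage $Q-\beta$ at expected cost $O(\mathsf{OPT}_{wc}\sqrt L)$, and coverage $Q$ at expected cost $O(\mathsf{OPT}_{wc}^2)$.
- Under the same conditions, a fixed budget of $O(\mathsf{OPT}_{wc}\sqrt L+L^{5/2})$ queries gives expected coverage $Q-\beta$. This is the form of (1.1), and improves on its order once $\mathsf{OPT}_{wc}\gg L^{3/2}$.
- Both expected-cost bounds are tight for greedy, already with binary votes and the uniform prior.
- Bound (1.1) does not need the three restrictions, but ours does. We give an example with ratio $\Omega(L)$ for each one.

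## 2. Related Work

**Stochastic and adaptive submodular cover.** Bound (1.1) rests on the analysis of Golovin & Krause (2011). For independent items, Hellerstein et al. (2021) prove that greedy has expected cost within $\ln(Q/\eta_0)+1$ of the optimal expected cost. Here $\eta_0$ is the gap between $Q$ and the largest attainable value below it. Deshpande et al. (2013) give a bound logarithmic in the largest single-item value for integer utilities, and Al-Thani et al. (2022) prove $4(\ln(Q/\eta_0)+1)$ for general adaptive submodular objectives. These results use the optimal expected cost, which is a smaller benchmark than $\mathsf{OPT}_{wc}$. Our improvement is against $\mathsf{OPT}_{wc}$, the benchmark of (1.1).

**Worst-case cover.** Guillory & Bilmes (2010) and Yuan & Tang (2022) obtain logarithmic ratios against $\mathsf{OPT}_{wc}$ on every realization. Szyfelbein (2026) obtains a logarithmic ratio for adaptive set cover under both cost criteria at once. These problems contain set cover, so the logarithm cannot be removed in polynomial time unless P = NP (Dinur & Steurer, 2014). Our cost bounds hold in expectation or with high probability. From Guillory and Bilmes we take the certificate lower bound on $\mathsf{OPT}_{wc}$, which they call the General Cover Cost, and the progress argument in Lemma 1(i).

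**Concave coverage.** Dudycz et al. (2020) and Barman et al. (2020) show that rewards such as $1-\gamma^n$ allow ratios better than $1-1/e$ in deterministic maximization, by rounding a linear program. That discounting makes coverage easier is thus known. We know of no earlier sublogarithmic guarantee for the adaptive detection problem.

## 3. Active Detection as Discounted Coverage

**Elements and hypotheses.** Let $\mathcal E$ be a finite set of elements with weights $w_e\ge0$ of total $W$. Each hypothesis $h$ in a finite set $\mathcal H$ has a label $Y_h\in\{+,-\}$ and two sets $P_h,N_h\subseteq\mathcal E$. We say that $h$ *touches* the elements of $U_h=P_h\cup N_h$.

Put $m_{he}(+)=0$ for $e\in P_h$, put $m_{he}(-)=\gamma$ for $e\in N_h$, and let $m_{he}=1$ in all other cases. After the labels $\mathbf y_A$ of a set $A$ have been observed, the residual weights and the coverage are

$$r_e(\mathbf y_A)=w_e\prod_{h\in A}m_{he}(y_h),\qquad F(\mathbf y_A)=W-\sum_e r_e(\mathbf y_A). \tag{3.1}$$

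We call $F$ a *discounted coverage function*. For any weight vector $x$ we write $x(U)=\sum_{e\in U}x_e$.

**Connection with votes.** In Chen et al. (2014), the elements are the edges $(v,h)$ from voting elements to hypotheses, and the edges are grouped into clusters. Let $n$ be the number of rejected hypotheses with an edge in the cluster of $(v,h)$. Let $z_v$ be the largest vote of $v$ for a confirmed hypothesis, or 0 if there is none. Their Eq. 4.3 leaves the edge with residual weight

$$(\gamma^n w_{vh}-z_v)_+ . \tag{3.2}$$

If each voting element casts equal votes, then $z_v\in\{0,w_{vh}\}$ and (3.2) has the form (3.1).

Unequal votes can be split into layers of equal votes, as in Appendix A of their paper. This always gives a discounted coverage function, with residual $\gamma^n(w_{vh}-z_v)_+$. For unequal votes this layered objective differs from (3.2), and our upper bounds apply to the layered one only.

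**The policy and the benchmark.** *Greedy* repeatedly queries an unqueried hypothesis of largest conditional expected gain $\Delta(h)$ in $F$ (their Eq. 4.5). Ties are broken by any rule that depends only on the history.

Fix a target $Q>0$ that is attainable under every labeling, and put $\rho=W-Q$. The run *finishes* when $F\ge Q$. Let $T_\beta$ be the number of queries until $F\ge Q-\beta$. Define

$$k=\max_{\mathbf y}\ \min\{|S|:F(\mathbf y_S)\ge Q\}.$$

A *certificate* for $\mathbf y$ is a set $S$ with $|S|\le k$ and $F(\mathbf y_S)\ge Q$. An optimal policy reaches $Q$ under every labeling, so $1\le k\le\mathsf{OPT}_{wc}$.

## 4. The Square-Root Guarantee

Throughout this section, $F$ is a discounted coverage function with $0<\gamma<1$, and the labels are independent with $\Pr[Y_h=+]\in[\alpha,1-\alpha]$. Put $a=\alpha(1-\gamma)$ and $\ell=\log_2(1/\gamma)$. Constants in $O(\cdot)$ depend only on $\gamma$ and $\alpha$. We first divide the run into stages, then study windows of consecutive stages, and finally sum over the windows. Omitted proofs are in Appendix A.

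### 4.1. Stages

The *level* $\lambda$ is the largest value of $r(U_h)$ over unqueried $h$, or 0 if no such $h$ remains. It never increases. The *progress* $\xi$ of a query is its gain divided by the level just before it.

Let $\lambda_s=2^{-s}Q/k$. For $s\ge0$, *stage* $s$ consists of the queries made while $\lambda\in(\lambda_{s+1},\lambda_s]$. Stage $-1$ consists of those made while $\lambda>\lambda_0$. We count queries only up to the finishing one. Let $t_s$ be the number of queries in stage $s$, and $X_s$ their total progress.

**Lemma 1.**

*(i) Before the run finishes, $0<r(\mathcal E)-\rho\le k\lambda$.*

*(ii) $X_s\le3k$ for every $s\ge-1$.*

*(iii) If $t$ queries with total progress $X$ are made between two stopping times, then $\mathbb E t\le\mathbb E X/a$. Moreover, $t\le(2/a)(X+\ln(1/\delta))$ with probability at least $1-\delta$. Both claims hold conditionally on the history at the first stopping time.*

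By (i), $T_{\beta/2}\le\sum_{s<L}t_s$, so the lemma already gives expected cost $O(kL)$. To do better, we show that most stages are short.

### 4.2. Windows

Fix integers $j,J\ge1$ and $s\ge0$. *Window* $s$ consists of stages $s,\dots,s+4j-1$. It starts at the first moment when $\lambda\le\lambda_s$, provided the run has not finished.

In this subsection we condition on the history at that moment and measure weights in units of $\lambda_s$. Put $\eta=2^{-j}$ and $\varepsilon=4^{-j}$. We use the following notation.

- $A$ is the set of hypotheses queried in the window.
- $\omega$ and $\theta$ are the residual weights at its start and its end, and $G=\omega(\mathcal E)-\theta(\mathcal E)$ is its gain.
- $\mathcal S$ is the event that the run *survives* the window, that is, has not finished by its end.
- $\sigma$ is the minimum of $|S\cap A|$ over all certificates $S$ of all labelings consistent with the history at its end.
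- $Z$ is the $\theta$-weight of the elements touched by at least $J$ members of $A$.
- $\Xi=Jk\varepsilon/(1-\gamma)+2\varepsilon|A|+Z$ is an error term.

All of these are determined by the history at the end of the window. Every hypothesis unqueried at the start has $\omega(U_h)\le1$. On $\mathcal S$ we have $G\le k$, and every hypothesis still unqueried has $\theta(U_h)\le\varepsilon^2$.

The weights $\theta$ depend on the labels through all of greedy's choices. We replace them by weights that each depend on fewer than $J$ labels.

**The kernel.** Start with $K=\emptyset$. Call an element *thin* if fewer than $J$ members of $K$ touch it. While some $h\notin K$ that was unqueried at the start touches thin elements of $\omega$-weight more than $2\varepsilon$, add it to $K$. This construction uses no new labels. From now on, "thin" refers to the final $K$. Define

$$\varphi_e=\omega_e\prod_{h\in K}m_{he}(Y_h)\quad\text{for thin }e,\qquad \varphi_e=0\quad\text{otherwise}.$$

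Let $B$ be the set of elements touched by $K\setminus A$.

**Lemma 2.** *On $\mathcal S$, we have $\theta(B)\le\Xi$ and $\sum_e|\theta_e-\varphi_e|\le\Xi$. Moreover, $\mathbb E|A|\le12jk/a$ and $\mathbb EZ\le(1-a)^J\,\mathbb E|A|$.*

Define two sets of *heavy* hypotheses:

$$H=\{h\in K:\varphi(N_h)>\eta\},\qquad H^-=\{h\in K:Y_h=-,\ \varphi(N_h)>\gamma\eta/2\}.$$

**Lemma 3.** *On $\mathcal S$, $\ G\le|H|+2(\ell+1)k/j+2^j\,\Xi$.*

The idea is to turn all new labels negative, except those of heavy queries. A certificate for the resulting labeling has to reproduce the rest of the gain by discounting alone. It must therefore discount most of that weight $\Omega(j)$ times, and it has only $k$ queries.

**Lemma 4.** *On $\mathcal S$, $\ |H^-|\le\sigma+6J2^j\,\Xi/\gamma$.*

In other words, a certificate for the true labeling can omit few heavy negatives. The next lemma says that a constant fraction of the heavy hypotheses are negative, although heaviness itself depends on the labels.

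**Lemma 5.** $\ \mathbb E\exp\!\Big(\dfrac{\alpha|H|/4-|H^-|}{4J}\Big)\le1.$

Put $\Lambda=2(\ell+1)k/j+7J2^j\,\Xi/\gamma$. By Lemmas 3 and 4, on $\mathcal S$ we have $\alpha|H|/4-|H^-|\ge\alpha G/4-\sigma-\Lambda$. Lemma 5 then gives

$$\mathbb E\Big[\mathbf 1_{\mathcal S}\exp\Big(\frac{\alpha G/4-\sigma-\Lambda}{4J}\Big)\Big]\le1. \tag{4.1}$$

### 4.3. The Cost of Greedy

**Theorem 6.** *For every $\gamma\in(0,1)$ and $\alpha\in(0,1/2]$ there is a constant $C$ with the following property. Let $F$ be a discounted coverage function with discount $\gamma$, let the labels be independent with $\Pr[Y_h=+]\in[\alpha,1-\alpha]$, and let $Q$ be attainable under every labeling. Let $0<\beta<Q$ and $L=\lceil\log_2(2Q/\beta)\rceil$. Then, with $k\le\mathsf{OPT}_{wc}$ as above:*

*(a) $\mathbb E\,T_\beta\le Ck\sqrt L$.*

*(b) $\mathbb E\,T_0\le Ck^2$.*

*(c) With probability at least $1-\beta/(2Q)$, we have $T_{\beta/2}\le C(k\sqrt L+L^{5/2})$. Hence with this fixed budget, $\mathbb E\min\{F,Q\}\ge Q-\beta$.*

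*Proof of (a) and (b).* Take $J=\lceil2j/a\rceil$, so that $(1-a)^J\le\varepsilon$. Condition on the start of window $s$. Lemma 2 gives $\mathbb E\,\Xi=O(jk\varepsilon)$, and therefore

$$\mathbb E\Lambda=O(k/j+j^22^{-j}k)=O(k/j).$$

Applying $\exp(x)\ge1+x$ in (4.1) gives

$$\tfrac{\alpha}{4}\,\mathbb E[G\mathbf 1_{\mathcal S}]\le\mathbb E\sigma+\mathbb E\Lambda+4J\Pr[\mathcal S^c].$$

We have $X_s\le2G$ on $\mathcal S$, and $X_s\le3k$ always. By Lemma 1(iii), there is a constant $C_0=C_0(\gamma,\alpha)$, independent of $j$, such that

$$\mathbb Et_s\le C_0\big(k/j+\mathbb E\sigma+(k+j)\Pr[\mathcal S^c]\big).$$

Now choose one certificate $S^*$ for the true labeling, to be used in all windows. Let $A_s$ be the query set of window $s$, and let $f_s$ be the probability that it contains the finishing query. Then $\sigma\le|S^*\cap A_s|$. Whether $t_s\ge1$ is known at the start of the window. Averaging over the histories with $t_s\ge1$ therefore gives the unconditional bound

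$$\mathbb Et_s\le C_0\Big(\frac kj\Pr[t_s\ge1]+\mathbb E|S^*\cap A_s|+(k+j)f_s\Big). \tag{4.2}$$

Each query lies in at most $4j$ windows. Hence $\sum_s|S^*\cap A_s|\le4jk$ and $\sum_sf_s\le4j$. Also $\mathbb Et_{-1}\le3k/a$.

For (b), take $j=\lceil2C_0k\rceil$. The first term on the right of (4.2) is then at most $\mathbb Et_s/2$. Move it to the left and sum over all $s\ge0$:

$$\mathbb ET_0\le3k/a+2C_0\big(4jk+4j(k+j)\big)=O(k^2).$$

For (a), use (b) if $k<\sqrt L$. Otherwise take $j=\lceil\sqrt L\rceil$ and sum (4.2) over $s<L$. The result is $O(kL/j+jk+j^2)=O(k\sqrt L)$. ∎

Part (c) is proved in Appendix A.

The only property of greedy used in these proofs is that each query has expected gain at least $a\lambda$. If the policy computes $\Delta$ from any other factorial prior with probabilities in $[\alpha,1-\alpha]$, this holds with $a^2$ in place of $a$. The theorem therefore holds for greedy with the uniform prior, even when the true probabilities are unknown.

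When the target is close to the total weight, the ratio improves further.

**Corollary 7.** *Under the assumptions of Theorem 6, let $\rho=W-Q$ and $0<\beta\le\rho$. Then*

$$\mathbb E\,T_\beta=O\Big(k\log_2\log_2(4W/\rho)+k\sqrt{\log_2(2\rho/\beta)}\Big).$$

In particular, leaving at most twice the permitted residual weight costs only a doubly logarithmic factor.

## 5. Hard Instances

The constructions for this section are in Appendix B.

**The square root is tight.** One family of instances matches both (a) and (b).

**Theorem 8.** *Let $\gamma=1/2$, let the prior be uniform, and let $\beta=1$. There are an absolute constant $c>0$ and detection instances with binary votes and arbitrarily large $L$ on which greedy, with any tie-breaking rule, satisfies*

$$\mathbb E\,T_\beta\ge c\,\mathsf{OPT}_{wc}\max\{\sqrt L,\ \mathsf{OPT}_{wc}\}.$$

**The three conditions are needed.** Each case below violates one condition and satisfies the other two.

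**Proposition 9.** *In each of the following settings, there are detection instances with arbitrarily large $L$, with $\mathsf{OPT}_{wc}\le3$, and with $\mathbb E\,T_\beta=\Omega(L)$:*

*(i) $\gamma=0$, equal votes, and the uniform prior;*

*(ii) $\gamma=1/2$, equal votes, and labels that are positive with probability one;*

*(iii) $\gamma=1/2$, the uniform prior, and unequal votes under formula (3.2).*

## 6. Conclusion

For equal votes, a fixed discount in $(0,1)$, and independent labels with probabilities bounded away from 0 and 1, the worst ratio between the expected cost of greedy detection and $\mathsf{OPT}_{wc}$ grows as $\sqrt{\log(Q/\beta)}$. Our lower bound concerns greedy only. Whether another efficient policy has a constant ratio in this setting remains open, as does the best additive term in Theorem 6(c).

## References

Al-Thani, H., Cui, Y., and Nagarajan, V. Minimum cost adaptive submodular cover. arXiv:2208.08351, 2022.

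Barman, S., Fawzi, O., and Fermé, P. Tight approximation guarantees for concave coverage problems. arXiv:2010.00970, 2020.

Chen, Y., Shioi, H., Fuentes Montesinos, C. A., Koh, L. P., Wich, S., and Krause, A. Active detection via adaptive submodularity. In *ICML*, 2014.

Deshpande, A., Hellerstein, L., and Kletenik, D. Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. arXiv:1303.0726, 2013.

Dinur, I. and Steurer, D. Analytical approach to parallel repetition. In *STOC*, 2014.

Dudycz, S., Manurangsi, P., Marcinkowski, J., and Sornat, K. Tight approximation for proportional approval voting. In *IJCAI*, 2020.

Golovin, D. and Krause, A. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 2011.

Guillory, A. and Bilmes, J. Interactive submodular set cover. In *ICML*, 2010.

Hellerstein, L., Kletenik, D., and Parthasarathy, S. A tight bound for stochastic submodular cover. *JAIR*, 2021.

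Johnson, D. S. Approximation algorithms for combinatorial problems. *JCSS*, 1974.

Szyfelbein, M. Simpler logarithmic approximation algorithms for the optimal decision tree and adaptive set cover. arXiv:2604.12036, 2026.

Yuan, J. and Tang, S. Worst-case adaptive submodular cover. arXiv:2210.13694, 2022.

## A. Proofs

*Proof of Lemma 1.* (i) Extend the observed labels to a full labeling and take a certificate for it. Querying its unqueried members would bring the residual weight to at most $\rho$. Together they touch weight at most $k\lambda$.

(ii) Every query has $0\le\xi\le1$. In a stage $s\ge0$, the non-finishing queries gain at most $k\lambda_s$ in total by (i), and the level exceeds $\lambda_s/2$. Hence $X_s\le2k+1$. In stage $-1$, they gain at most $Q=k\lambda_0$, and the level exceeds $\lambda_0$. Hence $X_{-1}\le k+1$.

(iii) With $p_h=\Pr[Y_h=+]$,

$$\Delta(h)=p_h\,r(P_h)+(1-p_h)(1-\gamma)\,r(N_h)\in[\,a\,r(U_h),\ r(U_h)\,].$$

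So $\xi$ has conditional mean at least $a$, which gives the first claim. By convexity, $\exp(-\xi)$ has conditional mean at most $1-a(1-\exp(-1))\le\exp(-a/2)$. Thus $\mathbb E\exp(at/2-X)\le1$, and Markov's inequality gives the second claim. ∎

*Proof of Lemma 2.* Assume $\mathcal S$, and let $D=\{e:\theta_e<\omega_e\}$. Each element of $D$ lost at least a $1-\gamma$ fraction of its weight, so $\omega(D)\le k/(1-\gamma)$.

Let $h\in K\setminus A$. Then $\omega(U_h\setminus D)\le\theta(U_h)\le\varepsilon^2\le\varepsilon$. So when $h$ joined $K$, it touched elements of $D$ that were thin at that time and had $\omega$-weight more than $\varepsilon$. Each element is counted in this way at most $J$ times. Hence $|K\setminus A|\le J\omega(D)/\varepsilon$, and

$$\theta(B)\le\varepsilon^2|K\setminus A|\le Jk\varepsilon/(1-\gamma).$$

Let $B'$ be the set of thin elements touched by $A\setminus K$. The stopping rule for $K$ gives $\omega(B')\le2\varepsilon|A|$. There are three kinds of elements.

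- If $e$ is not thin, then $|\theta_e-\varphi_e|=\theta_e$. Either $e\in B$, or at least $J$ members of $A$ touch $e$.
- If $e\in B'$, then $|\theta_e-\varphi_e|\le\omega_e$.
- If $e$ is thin and $e\notin B'$, then every member of $A$ touching $e$ lies in $K$. So $\varphi_e\le\theta_e$, with equality unless $e\in B$.

Summing gives $\sum_e|\theta_e-\varphi_e|\le\theta(B)+\omega(B')+Z\le\Xi$.

We now drop the assumption $\mathcal S$. The bound on $\mathbb E|A|$ follows from Lemma 1(ii) and (iii).

For $Z$, fix $e$ and let $c_e$ count the queries of the window so far that touch $e$. Each such query multiplies $r_e$ by a factor of conditional mean at most $1-a$. So $r_e(1-a)^{-c_e}$ is a nonnegative supermartingale. It equals $\omega_e$ when the first such query has been selected and its label is still unknown. Therefore, at the end of the window,

$$\mathbb E[\theta_e\mathbf 1\{c_e\ge J\}]\le(1-a)^J\,\omega_e\Pr[A\text{ touches }e].$$

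Sum over $e$, and use that $A$ touches $\omega$-weight at most $|A|$. ∎

*Proof of Lemma 3.* Let $A_0$ consist of $H\cap A$ and the hypotheses queried before the window. Let $\omega'$ be the residual weights after observing the true labels of $A_0$. Then $\theta\le\omega'\le\omega$ and $\omega(\mathcal E)-\omega'(\mathcal E)\le|H|$. It remains to bound $d(\mathcal E)$, where $d=\omega'-\theta\ge0$.

Consider the labeling that is true on $A_0$ and negative elsewhere. Take a certificate for it, delete the members of $A_0$, and call the rest $S$. Put $n_e=|\{h\in S:e\in N_h\}|$ and $V=\{e:n_e\ge1\}$. Since the run survives,

$$\sum_e\omega'_e\gamma^{n_e}\le\rho<\theta(\mathcal E).$$

Subtracting $\sum_e\theta_e\gamma^{n_e}$ from both sides gives $\sum_ed_e\gamma^{n_e}\le\theta(V)$.

Each $h\in S$ falls under one of three cases.

- If $h\notin A$, then $\theta(N_h)\le\varepsilon^2\le\eta$.
- If $h\in A\setminus K$, then $\varphi(N_h)\le2\varepsilon\le\eta$ by the stopping rule for $K$.
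- If $h\in A\cap K$, then $h\notin H$, so $\varphi(N_h)\le\eta$.

Thus $\sum_{e\in V}\min\{\theta_e,\varphi_e\}\le k\eta$, and Lemma 2 gives $\theta(V)\le k\eta+\Xi$. We also have $\sum_ed_en_e\le\sum_{h\in S}\omega(N_h)\le k$.

Every $n\ge0$ satisfies $1\le2\ell n/j+2^{j/2}\gamma^n$, because the second term exceeds 1 whenever the first is below 1. Apply this with $n=n_e$, multiply by $d_e$, and sum:

$$d(\mathcal E)\le2\ell k/j+2^{j/2}(k\eta+\Xi).$$

The lemma follows from $2^{j/2}\eta=2^{-j/2}\le2/j$. ∎

*Proof of Lemma 4.* Let a labeling $\mathbf y$ and its certificate $S$ attain $\sigma$. Let $V_0$ be the set of elements touched by members of $S$ that are unqueried at the end of the window. Then $\theta(V_0)\le k\varepsilon^2$. Let $V$ be the union of $N_h$ over the negative $h\in A\setminus S$.

For $e\notin V_0$, every member of $S$ touching $e$ has been queried. Hence $r_e(\mathbf y_S)\ge\theta_e$, and $r_e(\mathbf y_S)\ge\theta_e/\gamma$ if also $e\in V$. It follows that

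$$\theta(\mathcal E)>\rho\ge\theta(\mathcal E)-\theta(V_0)+(1/\gamma-1)\,\theta(V\setminus V_0).$$

So $\theta(V)\le\theta(V_0)/(1-\gamma)\le\Xi$. Lemma 2 then gives $\varphi(V\cup B)\le3\Xi$.

Every $h\in H^-\setminus(S\cap A)$ has $N_h\subseteq V\cup B$ and $\varphi(N_h)>\gamma\eta/2$. Each element in the support of $\varphi$ is touched by fewer than $J$ members of $K$. So the number of such $h$ is at most $3J\Xi/(\gamma\eta/2)$. ∎

*Proof of Lemma 5.* We use the standard device of decoupling by a random subset. Let $I$ contain each member of $K$ with probability $q=1/(4J)$, independently of everything else. For $h\in I$, let $E_h$ be the set of thin elements of $N_h$ that no other member of $I$ touches. Put

$$u_h=\sum_{e\in E_h}\omega_e\prod_{h'\in K\setminus I}m_{h'e}(Y_{h'}).$$

The term for $e$, multiplied by $m_{he}(Y_h)$, equals $\varphi_e$. Let $\Gamma=\{h\in I:u_h>\eta/2\}$, and let $\Gamma^-$ be the set of its negative members.

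Given $I$ and the labels of $K\setminus I$, the set $\Gamma$ is fixed. Its labels are still independent, and each is negative with probability at least $\alpha$. Since $1-\alpha(1-\exp(-1))\le\exp(-\alpha/2)$,

$$\mathbb E\exp\big(\alpha|\Gamma|/2-|\Gamma^-|\big)\le1. \tag{A.1}$$

Now fix all labels and average over $I$. If $h\in\Gamma^-$, then $\varphi(N_h)\ge\gamma u_h>\gamma\eta/2$. So $\Gamma^-\subseteq H^-\cap I$, and $\mathbb E_I|\Gamma^-|\le q|H^-|$.

Next let $h\in H$, and condition on $h\in I$. Each thin element of $N_h$ is missing from $E_h$ with probability at most $Jq=1/4$. By Markov's inequality, with probability at least $1/2$,

$$u_h\ge\varphi(E_h)\ge\varphi(N_h)/2>\eta/2.$$

Hence $\mathbb E_I|\Gamma|\ge q|H|/2$. Applying Jensen's inequality to the average over $I$ in (A.1) proves the lemma. ∎

*Proof of Theorem 6(c).* Take $j=\lceil\sqrt L\rceil$, $\delta=2^{-L-2}$ and $J=\lceil(2j+L+2)/a\rceil$. Then $J=O(L)$ and $(1-a)^J\le\varepsilon\delta$. A subscript $s$ marks the quantities of window $s$. Sums of these quantities run over the windows with $0\le s<L$ that start.

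*Error terms.* By Lemma 2 and Markov's inequality, $\sum_sZ_s=O(\varepsilon jkL)$ except with probability $\delta$. By Lemma 1, stages $0,\dots,L+4j-1$ contain $O(kL)$ queries except with probability $\delta$. In that case $\sum_s|A_s|=O(jkL)$. Outside these two events, $\sum_s\Xi_s=O(\varepsilon kL^2)$, and so

$$\sum_s\Lambda_s=O(kL/j+kL^32^{-j})=O(k\sqrt L).$$

*Surviving windows.* Split the windows into classes according to $s$ modulo $4j$. Within a class, a window starts when the preceding one ends. The integrand of (4.1) is determined by the history at the end of its window. So the running product of these integrands within a class is a nonnegative supermartingale, where we set it to zero once the run finishes.

By the maximal inequality, the product ever exceeds $4j/\delta$ with probability at most $\delta/(4j)$. The surviving windows form an initial segment of each class. Taking logarithms and adding the $4j$ classes, we get, except with probability $\delta$,

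$$\sum_{s\text{ surviving}}\big(\alpha G_s/4-\sigma_s-\Lambda_s\big)\le16jJ\ln(4j/\delta)=O(L^{5/2}).$$

As in the proof of (a), $\sum_s\sigma_s\le4jk$.

*Total cost.* We have $X_s\le2G_s$ for each surviving window. At most $4j$ windows start and are not survived. Their first stages, and stage $-1$, have progress at most $3k$ each. Hence

$$\sum_{s=-1}^{L-1}X_s=O(k\sqrt L+L^{5/2}).$$

By Lemma 1(iii), $T_{\beta/2}$ obeys a bound of the same order, except with a further probability $\delta$. The total failure probability is $4\delta=2^{-L}\le\beta/(2Q)$. Finally, $(1-\beta/(2Q))(Q-\beta/2)\ge Q-\beta$. ∎

*Proof of Corollary 7.* Let $R=r(\mathcal E)$ and $u=\log_2(R/\rho)$, and suppose $u\ge1$. Extend the observed labels by negatives and take a certificate. Suppose its unqueried members discount $e$ exactly $n_e$ times. Then $\sum_er_e\gamma^{n_e}\le\rho$ and $\sum_er_en_e\le k\lambda$. Jensen's inequality gives $R\,2^{-\ell k\lambda/R}\le\rho$, that is, $\lambda/R\ge u/(\ell k)$.

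A query of progress $\xi$ multiplies $R$ by $1-\xi\lambda/R\le2^{-\xi\lambda/R}$. So it replaces $u$ by at most $u\exp(-\xi/(\ell k))$. The total progress until $u<1$ is therefore $O(k\log_2\log_2(4W/\rho))$. By Lemma 1(iii), so is the expected number of queries.

What remains is a discounted coverage instance with target below $\rho$ and certificates of size at most $k$. If its target exceeds $\beta$, apply Theorem 6(a). ∎

## B. Constructions

### B.1. Proof of Theorem 8

We first build a discounted coverage instance, and then realize it with binary votes. Fix an integer $b_0\ge2$ and put $M=4b_0$. For $b=1,\dots,b_0$, put $D_b=2^{7M+6M(b_0-b)}$. Block $b$ has $6M$ hypotheses called *halvers*, and two ordered *chains* of $M$ hypotheses each. There are $n=2M^2$ hypotheses in all.

**Bulk elements.** The bulk of block $b$ consists of the elements $(i,x)\in\{1,2\}\times\{0,1\}^{6M}$, with equal weights of total $D_b$.

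- The $t$-th halver removes the elements with $x_t=1$ if it is positive. If it is negative, it discounts the whole bulk of the block.
- Each member of chain $i$ removes all elements $(i,x)$ if it is positive.

Under either label, a halver halves the remaining weight of each side $i$.

**Gadgets.** A *$b$-sequence* is a list $(h_1,\dots,h_M)$ obtained by concatenating possibly empty prefixes of the $2b$ chains of blocks $1,\dots,b$, in a fixed order. There are at most $2^{2M}$ such lists.

Put $\mu_b=2^{-4M}D_b$. For each $b$-sequence, block $b$ has a gadget of elements $g_1,\dots,g_M$, where $g_t$ has weight $2^{1-t}\mu_b$. If $h_t$ is negative, it discounts $g_t$. If it is positive, it removes $g_{t+1},\dots,g_M$.

Suppose that $h_t$ is the first positive member of the sequence, and that $h_1,\dots,h_t$ have been queried. Whatever else is queried, the gadget has residual weight

$$\mu_b\Big(\sum_{i=1}^{t-1}2^{-i}+2^{1-t}\Big)=\mu_b.$$

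If all $M$ members are negative and have been queried, the residual weight is $(1-2^{-M})\mu_b$.

The gadgets of blocks $b,\dots,b_0$ weigh at most $2^{2-2M}D_b$ in total. All elements of the blocks after $b$ weigh at most $2^{1-6M}D_b$ in total. Let $\rho$ be the sum of $\mu_b$ over all gadgets of all blocks, and let $Q=W-\rho$.

**A policy of cost at most $10M$.** For $b=1,2,\dots$, query both chains of block $b$, each up to its first positive member or its end. If at least $M$ negative labels have now been seen in total, query all halvers of block $b$ and stop. This takes at most $M+2b_0+2M+6M\le10M$ queries.

After block $b$ has been processed, every gadget of a block $b'\le b$ has residual weight at most $\mu_{b'}$. If the policy does not stop at $b$, then both chains contained a positive member, and the bulk of block $b$ is gone. So if the stopping condition is never met, the final residual weight is at most $\rho$.

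If the policy stops at $b$, then some $b$-sequence is entirely negative. Its gadget saves $2^{-M}\mu_b=2^{-5M}D_b$. This exceeds the remaining bulk of block $b$ plus the weight of all later blocks, which total at most $3\cdot2^{-6M}D_b$. Hence $\mathsf{OPT}_{wc}\le10M$.

**Greedy.** Put $\tau=2^{-M}D_{b_0}=2^{6M}$. Suppose that $t<M$ halvers and no chain member of block $b$ have been queried. A new halver of this block has expected gain $2^{-t-1}D_b$. A chain member of this block has expected gain at most $2^{-t-2}D_b+2^{2-2M}D_b$, which is smaller by at least $\tau/4$. So greedy queries $M$ halvers of a block before any of its chain members.

After fewer than $b_0M$ queries, some block therefore still has bulk weight at least $2\tau$.

Count the negative labels that precede the first positive one in each chain. The total over all chains has expectation at most $2b_0=M/2$. So with probability at least $1/2$ it is less than $M$. In that event every sequence has a positive member, and no gadget of a block $b$ ever falls below $\mu_b$. Coverage is then at most $Q-2\tau$ until $b_0M=M^2/4$ queries have been made.

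**Realization with binary votes.** All weights are integers. Split each element into unit copies, and put $N=2nW$. For each copy of an element $e$, create the following.

- A voting element $v$ with edges to $N$ new dummy hypotheses. These *main* edges lie in one new cluster.
- For each $h$ with $e\in P_h$, an edge $(v,h)$ in a cluster of its own.
- For each $h$ with $e\in N_h$, an edge to $h$ from a new voting element, placed in the cluster of the main edges.

Measure weight in units of $N$ edges, and keep the target at $Q$ units. The original hypotheses act on the main edges exactly as they did on the copy. So the policy above still shows $\mathsf{OPT}_{wc}\le10M$.

All other edges together weigh at most one unit, and a dummy affects the main edges of only one copy. During the first $n$ queries, the coverage and the expected gains of original hypotheses therefore differ by at most $n+1$ units from their values in the original instance under the same observations. Since $\tau/4>2(n+1)$, the analysis of greedy still applies.

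With $\beta$ equal to one edge, we get $\mathbb E\,T_\beta\ge M^2/8$. Finally, $L=\lceil\log_2(2NQ)\rceil=\Theta(M^2)$. ∎

### B.2. Proof of Proposition 9

We adapt the classical bad example for greedy set cover (Johnson, 1974). For $i=1,\dots,m$, voting element $u_i$ casts votes of weight $2^{-i}$ for hypotheses $s_1$ and $h_i$. Voting element $v_i$ casts the same votes for $s_2$ and $h_i$. The two edges of each voting element form a cluster. Call these the *base* edges. Their total weight is $W_0=4(1-2^{-m})$. Put $\beta=2^{-m}$.

Suppose that every query removes all base edges of its voting elements. Then $s_1$ and $s_2$ together remove all base edges. Greedy instead selects $h_1,\dots,h_m$ in order, because $2\cdot2^{-i}>\sum_{i'=i}^m2^{-i'}$. In each case below, $L=m+O(1)$.

(i) With $\gamma=0$, the supposition holds for both labels. For $Q=W_0$ we get $\mathsf{OPT}_{wc}\le2$ and $T_\beta=m$.

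(ii) Add $2^{m+3}$ dummy hypotheses, each with a vote of $2^{-m}$ from its own voting element. Put all edges in one cluster, and keep $Q=W_0$. Any negative label brings coverage to at least $4>Q$, so $\mathsf{OPT}_{wc}\le2$. When all labels are positive with probability one, greedy prefers each $h_i$ to the dummies, and $T_\beta=m$.

(iii) Start from the base instance. Add a hypothesis $h_0$ that receives a vote of $2^{-i-1}$ from each of $u_i$ and $v_i$, with each of these edges in its own cluster. Add $2^{m+5}$ further clusters, each with two edges from new voting elements: one of weight $2^{-m}$ to a new dummy, and one of weight $2^{-m-1}$ to $h_0$. Put $Q=16+5W_0/4<21$.

Greedy queries $h_0$ first. A negative label gains at least $24>Q$. A positive label leaves a deficit of $W_0/2$, and leaves each base edge with half its weight. By (3.2), either label of a later query then removes all base edges of its voting elements. Hence $\mathsf{OPT}_{wc}\le3$.

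After a positive label on $h_0$, the gain of $h_i$ is $2^{1-i}$ and the gain of a dummy is at most $2^{-m}$. So greedy continues with $h_1,\dots,h_m$, and $\mathbb E\,T_\beta\ge m/2$. ∎
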